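\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proofof}[1]
  {\par\medskip\noindent\textbf{Proof of #1:}\ }
  {\hspace*{\fill}$\Box$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\tr}{\operatorname{tr}}

\title{Exact Pointwise Rates in Reproducing Kernel Hilbert Spaces
       for Statistical Inverse Problems with Median-Zero Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

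\begin{document}
\maketitle

\begin{abstract}
Kernel methods with the absolute deviation loss recover a function from
indirect observations whose errors have median zero. Hable (2013) obtained the
rate $n^{-1/3}$ for the squared error at points which satisfy a summability
condition. This article determines the minimax risk, up to constant factors, at
every point and for every operator which maps the reproducing kernel Hilbert
space isomorphically onto a Sobolev space of order $\beta>D/2$ on a
$D$-dimensional cube or torus. The risk is the square of a new local modulus of
continuity. It is attained without moments of the errors and without smoothness
of their density. Under the summability condition its order is
$(n\log n)^{-2\beta/(2\beta+D)}$, which is smaller than the bound obtained from
optimal $L_2$-rates. In contrast to Gaussian white noise, the rate is not
determined by $A^\ast A$. For general operators, both exponents in Hable's
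theorem are more than doubled.
\end{abstract}

\section{Introduction}

Inverse regression is the task of recovering a function $f_0:\cX\to\R$ from $n$
independent observations of
\begin{equation}\label{model}
  Y\;=\;(Af_0)(Z)+\eps ,
\end{equation}
where $A$ is a known linear operator and $Z$ is a random design point in $\cZ$.
We suppose that $f_0$ belongs to a reproducing kernel Hilbert space (RKHS) $H$.
For errors with mean zero, optimal rates in norm are known; see \citet{BM18}
and, for heavy tails, \citet{MMMG25}. In Gaussian white noise, the pointwise
problem is solved as well. By \citet{DL91} and \citet{D94}, the minimax mean
squared error for $f_0(x)$ over a ball of $H$ is comparable to the square of the
modulus of continuity
\begin{equation}\label{gauss}
  \sup\big\{f(x)\,:\;\|f\|_H\le R,\;\|Af\|_{L_2}\le n^{-1/2}\big\}.
\end{equation}

Less is known if the errors are only assumed to have conditional median zero and
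enough mass near zero. For this situation, \citet{H13} studied the Tikhonov
estimator with the absolute deviation loss,
\begin{equation}\label{lad}
  \hat f_{n,\lambda}\;=\;\arg\min_{f\in H}
  \Big(\frac1n\sum_{i=1}^n\big|Y_i-(Af)(Z_i)\big|+\lambda\|f\|_H^2\Big).
\end{equation}
His Theorem 3.3 has two parts. Part (a) gives the rate $n^{-1/5}$ for the
squared $H$-norm under a source condition on $f_0$. Part (b) gives the rate
$n^{-1/3}$ for the squared error at a point $x$ under a summability condition on
$x$.

Rates in norm for estimators like (\ref{lad}) have been studied thoroughly in
direct regression; see \citet{SC11}, \citet{L22}, \citet{WF24}, and \citet{K26}.
If $A$ maps $H$ onto a Sobolev space of order $\beta$ in $D$ variables, this
theory yields the optimal rate $n^{-2\beta/(2\beta+D)}$ for the squared
$L_2$-error in $Af_0$. Hable's condition on $x$ transfers that rate to $f_0(x)$.
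This is the best pointwise bound we know without smoothness of the error
density. It leaves two questions open. First, the Gaussian rate under the same
condition is $1/n$, so that there is a polynomial gap. Second, the condition
fails at every point for simple smoothing operators such as
$(1-d^2/dz^2)^{-1}$.

The main result of this article, Theorem \ref{thm-main}, answers both questions
for isomorphisms onto Sobolev spaces. It gives the counterpart of (\ref{gauss})
for median-zero errors: an explicit quantity $\Omega_n$ whose square is
comparable to the minimax risk, uniformly in $n$ and $x$ and without any
condition on $x$. Under Hable's condition, the exact rate is
$$(n\log n)^{-2\beta/(2\beta+D)}.$$
Thus the bound from $L_2$-theory can be improved, although $1/n$ is out of
reach. In general, the rate depends on how the inversion formula for $f_0(x)$ is
spread over $\cZ$. We exhibit two convolution operators with the same $A^\ast A$
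whose rates differ by a power of $n$.

The proofs use several earlier ideas. Polynomial approximation and moment
matching come from the estimation of non-smooth functionals
\citep{LNS99,CL11,WY16}. The closest result of this kind is due to
\citet{HJM20}, who found the rate $(n\log n)^{-2\beta/(2\beta+1)}$ for the
$L_1$-norm of a signal in Gaussian white noise. Our functional is linear, and
the non-smoothness comes from the median. Fitting by groupwise medians of
residuals goes back to \citet{BM51}; for local medians and local quantile fits,
see \citet{BCZ08} and \citet{C91}. Multiplying signed weights along an iteration
resembles the quasi-probability method of \citet{TBG17}, and our partition of
$\cZ$ is in the spirit of \citet{BS67}. What is new, to our knowledge, is the
modulus $\Omega_n$, the estimator built from signed order statistics, and the
matching bounds for every functional.

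Section \ref{sec-setup} fixes the setting. Section \ref{sec-rates} first
sharpens both parts of Hable's theorem for general operators and then states the
main result. Section \ref{sec-ex} evaluates the rate for three operators. The
appendix contains the auxiliary results (Subsection \ref{sec-add}) and all
proofs (Subsection \ref{sec-proofs}).

\section{Inverse Problems with Median-Zero Errors}\label{sec-setup}

The following assumption is in force everywhere below.

\begin{assumption}\label{ass-gen}
The set $\cX\subset\R^d$ is compact, $k$ is a continuous kernel on $\cX$ with
RKHS $H$, the space $\cZ$ is Polish, and $A:H\to\mathcal C_b(\cZ)$ is linear and
continuous. The pairs $(Z_i,Y_i)$ are i.i.d.\ with distribution $P$. There are
$f_0\in H$ and constants $a_\eps,c_\eps>0$ with $a_\eps c_\eps<\frac12$ such
that $\eps=Y-(Af_0)(Z)$ satisfies, for almost every $z$ and all
$t\in[0,a_\eps]$,
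\begin{equation}\label{med}
  P(\eps\le t\,|\,z)\;\ge\;\tfrac12+c_\eps t,\qquad
  P(\eps\ge -t\,|\,z)\;\ge\;\tfrac12+c_\eps t .
\end{equation}
\end{assumption}

\citet{H13} assumes $\eps=s(Z)\eps'$, where $s$ is bounded away from zero and
infinity, and $\eps'$ is integrable, is independent of $Z$, has median zero, and
has a density which is bounded below near zero. This implies (\ref{med}).
Condition (\ref{med}) requires neither a moment nor a density, and the shape of
the error distribution may depend on $z$.

Write $P_{\cZ}$ for the distribution of $Z$, and $A_0$ for $A$ regarded as a map
into $L_2(P_{\cZ})$. This is a Hilbert--Schmidt operator. Let
$\sigma_1\ge\sigma_2\ge\dots$ be its singular values and $v_1,v_2,\ldots\in H$
the corresponding singular functions. We will refer to the conditions
\begin{align}
  f_0&\in\ran A_0^\ast,\label{cond-a}\\
  k(x,\cdot)&\in\ran A_0^\ast.\label{cond-b}
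\end{align}
For injective $A_0$, the case considered by Hable, they are equivalent to his
conditions $\sum_j\langle f_0,v_j\rangle_H^2/\sigma_j^2<\infty$ and
$\sum_jv_j(x)^2/\sigma_j^2<\infty$, respectively.

\section{Rates of Convergence}\label{sec-rates}

We begin with the estimator (\ref{lad}) and an arbitrary operator.

\begin{theorem}\label{thm-lad}
Let Assumption \ref{ass-gen} hold. In (a) and (b), suppose that
$\sigma_j^2=O(j^{-b})$ for some $b>1$.
\begin{enumerate}
\item[(a)] If (\ref{cond-a}) holds and $\lambda_n=n^{-b/(2b+1)}$, then
 $$\|\hat f_{n,\lambda_n}-f_0\|_H^2=O_P\big(n^{-b/(2b+1)}\big).$$
\item[(b)] If (\ref{cond-b}) holds and $\lambda_n=n^{-b/(b+1)}$, then
 $$\big(\hat f_{n,\lambda_n}(x)-f_0(x)\big)^2=O_P\big(n^{-b/(b+1)}\big).$$
\item[(c)] If $k$ extends to an $m$ times continuously differentiable kernel on
 $\R^d$, $m\ge1$, and $A$ is continuous from $\mathcal C_b(\cX)$ to
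 $\mathcal C_b(\cZ)$, then $\sigma_j^2=O(j^{-b})$ with $b=1+2m/d$.
\end{enumerate}
\end{theorem}

Hable works under the hypotheses of (c) with $m>d/2$, so that $b>2$. His
exponents $1/5$ and $1/3$ can therefore be replaced by
$$\frac{2m+d}{4m+3d}\;>\;\frac25\qquad\text{and}\qquad
  \frac{2m+d}{2m+2d}\;>\;\frac23 .$$
Parts (a) and (b) follow from a standard localization argument. As functions of
$b$, the rates are those familiar from the work cited in the introduction; in
particular, (a) is the minimax rate of \citet{BM18}. Part (b) is the benchmark
for our main result, which needs some preparation.

\medskip
\textit{Operator $A$.}

From now on, $\cZ$ is the cube $[0,1]^D$ or the torus $(\R/\mathbb Z)^D$ with
the maximum distance, and $B(z,r)$ is the open ball in $\cZ$ with center $z$ and
radius $r$. Let $W=W_2^\beta(\cZ)$ be the Sobolev space of real order
$\beta>D/2$, and let $\|\cdot\|_2$ be the $L_2$-norm for Lebesgue measure.

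\begin{assumption}\label{ass-op}
The operator $A:H\to W$ is continuous, $x\in\cX$, and $\ell$ is a continuous
linear functional on $W$ with $\ell(Af)=f(x)$ for all $f\in H$.
\end{assumption}

If $A:H\to W$ is continuous and bijective, this holds for every $x$, with
$\ell(g)=(A^{-1}g)(x)$.

\medskip
\textit{Inverse regression model.}

Fix $R>0$, $c_{\cZ}\in(0,1]$, and $a_\eps,c_\eps$. Let $\cP$ be the set of all
$P$ as in Assumption \ref{ass-gen} for which $\|f_0\|_H\le R$ and $P_{\cZ}$ has
a Lebesgue density bounded below by $c_{\cZ}$. The minimax risk at $x$ is
$$\mathfrak R_n(x)\;=\;\inf_{\hat\theta}\,\sup_{P\in\cP}\,
  \E_P\big(\hat\theta-f_0(x)\big)^2,$$
where the infimum is over all estimators based on $n$ observations.

\medskip
\textit{Local modulus of continuity.}

The strength of $\ell$ on a ball $B$ is measured by
$$\nu(B)\;=\;\sup\big\{\ell(\psi)\,:\;\|\psi\|_W\le1,\;
   \psi=0\text{ outside }B\big\}.$$
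For $r>0$, put
$$L_n(r)=\log\big(e+nr^{2\beta}\big),\qquad
  \alpha_n(r)=\big(nr^{2\beta}L_n(r)\big)^{-1/2},$$
and define
\begin{equation}\label{omega}
  \Omega_n\;=\;\Omega_n(\ell)\;=\;\sup\sum_j t_j\,\nu\big(B(z_j,r_j)\big).
\end{equation}
The supremum is over all finite families of pairwise disjoint balls
$B(z_j,r_j)$ and all numbers $t_j$ with
$$0\le t_j\le\alpha_n(r_j),\qquad \sum_jt_j^2\le1 .$$
In (\ref{gauss}), the whole perturbation has to stay below the noise level. In
(\ref{omega}), this is required of each local piece separately, with a
logarithmic margin which depends on the size of the piece.

\begin{theorem}\label{thm-main}
Let Assumption \ref{ass-op} hold. There are constants $c,C>0$, which do not
depend on $n$, $x$, or $\ell$, such that the following holds for all $n\ge1$.
\begin{enumerate}
\item[(a)] There is an estimator $\hat\theta_n$ with
 $$\sup_{P\in\cP}\E_P\big(\hat\theta_n-f_0(x)\big)^2\;\le\;C\,\Omega_n^2 .$$
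\item[(b)] If $A:H\to W$ is bijective, then every estimator $\hat\theta$
 satisfies
 $$\sup_{P\in\cP}P^n\big(|\hat\theta-f_0(x)|\ge c\,\Omega_n\big)
   \;\ge\;\tfrac14 .$$
\end{enumerate}
In particular, for bijective $A$, we have $\mathfrak R_n(x)\asymp\Omega_n^2$
uniformly in $n$ and $x\in\cX$.
\end{theorem}

The lower bound only uses the uniform design and conditional densities which are
uniformly bounded and supported in a fixed interval. It is therefore not caused
by heavy tails or by an unknown design.

The estimator has the form $\hat\theta_n=\ell(\hat g)$, where $\hat g$ is glued
together from local polynomial fits on balls whose radii are adapted to $\ell$.
Ordinary local medians do not suffice for our argument. If the density jumps at
the median, the median of $N$ observations has a limit law with non-zero mean at
scale $N^{-1/2}$ \citep[cf.][]{Kn98}, and this bias does not average out over
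the balls. We use order statistics with signed weights instead. They reduce the
bias to order $(NK)^{-1/2}$ and multiply the variance by at most $C^K$. On a
ball of radius $r$, one can afford $K$ of order $L_n(r)$.

\begin{corollary}\label{cor}
Let $A:H\to W$ be continuous, let $n\ge2$, and put
$h_n=(n\log n)^{-1/(2\beta+D)}$.
\begin{enumerate}
\item[(a)] If $|\ell(g)|\le\Gamma\|g\|_2^{\vartheta}\|g\|_W^{1-\vartheta}$ for
 all $g\in W$ and some $\vartheta\in(0,1]$, then
 $\Omega_n(\ell)\le C\,\Gamma h_n^{\beta\vartheta}$.
\item[(b)] For every continuous linear $\ell\ne0$ there is $c_\ell>0$ with
 $\Omega_n(\ell)\ge c_\ell h_n^\beta$.
\item[(c)] If (\ref{cond-b}) holds for some design with a bounded density, then
 $$\mathfrak R_n(x)=O\big((n\log n)^{-2\beta/(2\beta+D)}\big).$$
 This is the exact order if $A$ is bijective and $k(x,x)>0$.
\end{enumerate}
\end{corollary}

For bijective $A$ and a design density bounded above and below, we have
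$\sigma_j^2\asymp j^{-2\beta/D}$. Theorem \ref{thm-lad}(b) then gives
$n^{-2\beta/(2\beta+D)}$. Corollary \ref{cor}(c) improves this by the factor
$(\log n)^{2\beta/(2\beta+D)}$ and shows that no further improvement is possible
on $\cP$.

\section{Examples}\label{sec-ex}

Let $\cX=[0,1]$ and $\cZ=\R/\mathbb Z$, and let $H$ be the periodic Sobolev
space of order $\tau>3/2$, with kernel
$$k(x,x')=\sum_{j\in\mathbb Z}(1+4\pi^2j^2)^{-\tau}e^{2\pi\mathrm ij(x-x')}.$$
Let $\varsigma_j=\varsigma_{-j}\in\{-1,1\}$ be the Rudin--Shapiro signs. They
satisfy
\begin{equation}\label{rs}
  \sup_z\Big|\sum_{j=0}^J\varsigma_je^{2\pi\mathrm ijz}\Big|\le C\sqrt{J+1}
  \qquad\text{for all }J\ge0;
\end{equation}
see \citet{R59}. Fix $x\in\cX$. Define $A_1f=f-\int_0^1f+f(x)$ and, in terms of
Fourier coefficients,
$$\widehat{A_2f}(j)=\frac{\hat f(j)}{1+4\pi^2j^2},\qquad
  \widehat{A_3f}(j)=\frac{\varsigma_j\,\hat f(j)}{1+4\pi^2j^2}.$$
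The last two operators are convolutions with continuous functions. All three
satisfy the hypotheses of Theorem \ref{thm-lad}(c) with $m=1$. They are
bijections onto $W$, with $\beta=\tau$ for $A_1$ and $\beta=\tau+2$ for $A_2$
and $A_3$. For the uniform design, (\ref{cond-b}) holds for $A_1$ and fails at
every point for $A_2$ and $A_3$.

\begin{proposition}\label{prop-ex}
As $n\to\infty$, the minimax risk $\mathfrak R_n(x)$ has the following exact
orders:
$$A_1:\;(n\log n)^{-\frac{2\tau}{2\tau+1}},\qquad
  A_2:\;n^{-\frac{2\tau-1}{2\tau+4}},\qquad
  A_3:\;(n\log n)^{-\frac{2\tau-1}{2\tau+5}} .$$
\end{proposition}

For $A_1$, the Gaussian rate is $1/n$. Since $\|A_2f\|_2=\|A_3f\|_2$ for all
$f$, the operators $A_2$ and $A_3$ have the same $\sigma_j$ and $v_j$ under the
uniform design, and the same Gaussian rate $n^{-(2\tau-1)/(2\tau+4)}$.
Median-zero errors cost nothing for $A_2$, whose inverse is local. They cost a
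power of $n$ for $A_3$, whose inverse is spread over the circle. Hence no
condition on $(\sigma_j,v_j)$ alone can determine the pointwise rate.

\section{Conclusions}

For isomorphisms onto Sobolev spaces, the pointwise minimax risk under
median-zero errors is of order $\Omega_n^2$ at every point. This removes the
condition on $x$ from part (b) of Hable's theorem and replaces its rate by the
exact one.

The upper bounds cover Hable's location-scale errors. The lower bound concerns
the full class $\cP$, and we do not claim it for the location-scale subclass.
The optimal estimator differs from (\ref{lad}), uses $R$ and $c_{\cZ}$, and has
not been tuned for small samples. For infinitely smoothing operators, such as
the heat semigroup, Theorem \ref{thm-lad} applies but Theorem \ref{thm-main}(b)
does not.

\section{Appendix}

Outside the proof of Theorem \ref{thm-lad}, the letters $c$ and $C$ denote
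positive constants which depend only on $D,\beta,R,a_\eps,c_\eps,c_{\cZ}$, on
$\|A\|$ and, in the lower bound, on $\|A^{-1}\|$.

\subsection{Additional Results}\label{sec-add}

For $B\subset\cZ$, let $|g|_B^2=\sum_{|\gamma|=\beta}\int_B|\partial^\gamma g|^2$
if $\beta$ is an integer, and otherwise
$$|g|_B^2=\sum_{|\gamma|=\lfloor\beta\rfloor}\int_B\int_B
  \frac{|\partial^\gamma g(z)-\partial^\gamma g(z')|^2}
       {\dist(z,z')^{D+2(\beta-\lfloor\beta\rfloor)}}\,dz\,dz' .$$
We use the norm
$\|g\|_W^2=\sum_{|\gamma|<\beta}\|\partial^\gamma g\|_2^2+|g|_{\cZ}^2$.
Let $\Pi$ be the space of polynomials of degree less than $\beta$, and let
$p=\dim\Pi$. A ball of radius $r\le1/4$ is identified with a box in $\R^D$ whose
side lengths lie in $[r,2r]$. A \emph{cut-off} for $B(z,r)$ is a smooth function
$\chi$ which vanishes outside $B(z,r/2)$ and satisfies
$|\partial^\gamma\chi|\le Cr^{-|\gamma|}$ for $|\gamma|\le\lceil\beta\rceil$.
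The first lemma collects standard facts.

\begin{lemma}\label{lem-sob}
\begin{enumerate}
\item[(a)] Let $B$ be a ball of radius $r\le1/4$ and $g\in W$. There is
 $\pi\in\Pi$ with $\sup_B|g-\pi|\le Cr^{\beta-D/2}|g|_B$ such that, for every
 $\pi'\in\Pi$ and every cut-off $\chi$ for $B$,
 $$\|\chi(g-\pi')\|_W\le C\Big(|g|_B+r^{D/2-\beta}\sup_B|\pi'-\pi|\Big).$$
 In particular, $\|\chi\|_W\le Cr^{D/2-\beta}$.
\item[(b)] If $\psi\in W$ vanishes outside a ball of radius $r$, then
 $\|\psi\|_2\le Cr^\beta\|\psi\|_W$.
\item[(c)] If $\psi_j$ vanishes outside $B_j$ and the balls $B_j$ are disjoint,
 then $\|\sum_j\psi_j\|_W^2\le2\sum_j\|\psi_j\|_W^2$. If every point lies in at
 most $M$ of the balls $B_j$, then $\sum_j|g|_{B_j}^2\le M\|g\|_W^2$.
\end{enumerate}
\end{lemma}

Part (c) and the choice of the single ball $B(z,2)=\cZ$ in (\ref{omega}) give
\begin{equation}\label{crude}
  c\,\|\ell\|\,\big(n\log(en)\big)^{-1/2}\;\le\;\Omega_n\;\le\;\sqrt2\,\|\ell\|.
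\end{equation}
The next lemma turns the packing problem (\ref{omega}) into a covering of $\cZ$.

\begin{lemma}\label{lem-cover}
Let $\ell\ne0$ and $n\ge4^{2\beta}$. There are finitely many balls
$B_j=B(z_j,r_j)$ with $\frac12n^{-1/(2\beta)}\le r_j\le\frac18$ and cut-offs
$\chi_j$ for $B_j$ with $\sum_j\chi_j=1$ such that the balls $B(z_j,r_j/9)$ are
disjoint, every point lies in at most $C$ of the $B_j$, and
\begin{equation}\label{cover}
  \nu(B_j)\le2\,\Omega_n\,\alpha_n(r_j),\qquad \sum_j\alpha_n(r_j)^2\le C .
\end{equation}
\end{lemma}

Let $b_{i,N}(u)=N\binom{N-1}{i-1}u^{i-1}(1-u)^{N-i}$ be the density of the
$i$-th order statistic of $N$ uniform variables. A signed mixture of these
densities can be a probability density which is much more concentrated at
$\frac12$ than any of them.

\begin{lemma}\label{lem-weights}
There is an absolute constant $C_0\ge64$ with the following property. For all
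integers $K\ge0$ and $N\ge C_0(K+1)$ there are $w_1,\dots,w_N\in\R$ such that
$q=\sum_iw_ib_{i,N}$ is a probability density on $[0,1]$ and, with
$\bar q=\sum_i|w_i|b_{i,N}$,
$$\int(u-\tfrac12)^2q\,du\le\frac{C_0}{N(K+1)},\qquad
  \int\bar q\,du\le C_0^K,\qquad
  \int(u-\tfrac12)^2\bar q\,du\le\frac{C_0^{K+1}}{N}.$$
\end{lemma}

These weights lead to a local fit with small bias. For $t\in\R^p$, we write
$|t|=\max_l|t_l|$.

\begin{proposition}\label{prop-local}
Let $S_1,\dots,S_p$ be measurable sets and $\pi_1,\dots,\pi_p\in\Pi$ with
\begin{equation}\label{lagr}
  \sum_{l'=1}^p|\pi_{l'}(z)-\delta_{ll'}|\le\tfrac14\qquad
  \text{for all }z\in S_l\text{ and all }l .
\end{equation}
Put $\pi^t=\sum_lt_l\pi_l$. Let $g$ be a measurable function with $|g|\le R'$.
Suppose that $p$ independent i.i.d.\ samples of size $N$ are given, where in the
$l$-th sample $Z\in S_l$ and $\eps=Y-g(Z)$ satisfies (\ref{med}). Let $K\ge0$ be
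an integer with $N\ge2C_0(K+2\sqrt N)$. Then there is a statistic $\hat t$,
computed from the data, $K$, $R'$, and the $\pi_l$, such that for every
$t^\ast\in\R^p$
\begin{align*}
  |\E\hat t-t^\ast|&\le C\big(\Delta+(N(K+1))^{-1/2}\big),\\
  \E|\hat t-t^\ast|^2&\le C\,C_0^{2pK}\big(\Delta^2+N^{-1}\big).
\end{align*}
Here $\Delta=\max_l\sup_{S_l}|g-\pi^{t^\ast}|$, and $C$ may depend on $R'$.
\end{proposition}

The lower bound needs priors with matching moments and a bounded second moment.
Priors with such additional constraints appear in \citet{WY16} and
\citet{HJM20}. We give an explicit pair.

\begin{lemma}\label{lem-prior}
For every integer $K\ge1$ there are symmetric probability measures
$\mu_0^K,\mu_1^K$ on $[-2K,2K]$ whose moments agree up to order $2K+1$, whose
second moments are at most $1$, and which satisfy
$$\int|\omega|\,\mu_1^K(d\omega)-\int|\omega|\,\mu_0^K(d\omega)\ge\tfrac1{29}.$$
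\end{lemma}

\subsection{Proofs}\label{sec-proofs}

\begin{proofof}{Theorem \ref{thm-lad}}
In this proof, constants may depend on $P$, $A$, and $k$. Let $\Psi_z\in H$
represent the functional $f\mapsto(Af)(z)$. Then
$T=A_0^\ast A_0=\E[\Psi_Z\otimes\Psi_Z]$ and
$\mathcal N(\lambda):=\tr T(T+\lambda)^{-1}\le C\lambda^{-1/b}$. Write
$\|u\|_\lambda^2=\|A_0u\|^2+\lambda\|u\|_H^2$. Let $\lambda=\lambda_n$, and put
$\delta=\lambda$ in case (a) and $\delta=\sqrt\lambda$ in case (b). In both
cases,
\begin{equation}\label{delta}
  \delta\le\sqrt\lambda,\qquad \sqrt{\mathcal N(\lambda)/n}\le C\delta,\qquad
  2\lambda|\langle f_0,u\rangle_H|\le C\delta\|u\|_\lambda ,
\end{equation}
where the last bound uses (\ref{cond-a}) in case (a).

Let $\phi_u=|\eps-(Au)(Z)|-|\eps|$ and let $P_n$ be the empirical measure. The
difference $\hat u=\hat f_{n,\lambda}-f_0$ minimizes the convex function
$$G(u)=P_n\phi_u+\lambda\|u\|_H^2+2\lambda\langle f_0,u\rangle_H,$$
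and $G(0)=0$. For $t\ge0$, condition (\ref{med}) gives
$$\E\big(|\eps-t|-|\eps|\,\big|\,z\big)
  =\int_0^t\big(2P(\eps\le y\,|\,z)-1\big)\,dy
  \;\ge\; c_\eps\min(t^2,a_\eps|t|),$$
and the same lower bound follows for $t<0$ by reflection.

For $M\ge1$, consider $U=\{u:\|u\|_{M\lambda}=M^{3/2}\delta\}$. On $U$ we have
$\|u\|_H\le M$, hence $\|Au\|_\infty\le CM$ and
$$P\phi_u+\lambda\|u\|_H^2\;\ge\;cM^{-1}\|u\|_{M\lambda}^2\;=\;cM^2\delta^2 .$$
Moreover, $\|u\|_\lambda\le M^{3/2}\delta$ on $U$. Symmetrization and the
contraction inequality \citep[Lemma 6.3 and Theorem 4.12]{LT91} yield, with
independent random signs $\xi_i$,
\begin{align*}
  \E\sup_{u\in U}|(P_n-P)\phi_u|
  &\le4M^{3/2}\delta\;
   \E\Big\|(T+\lambda)^{-1/2}\frac1n\sum_i\xi_i\Psi_{Z_i}\Big\|_H\\
  &\le4M^{3/2}\delta\sqrt{\mathcal N(\lambda)/n}.
\end{align*}
By (\ref{delta}) and Markov's inequality, $G>0$ on $U$ with probability at least
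$1-CM^{-1/2}$. On this event, convexity implies
$\|\hat u\|_{M\lambda}\le M^{3/2}\delta$. Thus $\|\hat u\|_\lambda=O_P(\delta)$.
In case (a), this gives $\|\hat u\|_H^2=O_P(\lambda)$. In case (b), it gives
$\hat u(x)^2\le C\|A_0\hat u\|^2=O_P(\lambda)$.

For (c), extend each $f\in H$ with minimal norm to the RKHS of the extended
kernel. This extension is linear and isometric. On bounded sets, its derivatives
up to order $m$ are bounded by $C\|f\|_H$ \citep[Cor.\ 4.36]{SC08}. Cover $\cX$
by at most $CJ$ cubes of side $J^{-1/d}$. Let $H_J$ be the closed subspace on
which all derivatives of order less than $m$ vanish at the centers. Its
codimension is at most $J'=C_1J$ for an integer $C_1$. By Taylor's formula,
$\|Af\|_\infty\le C\|f\|_\infty\le CJ^{-m/d}\|f\|_H$ on $H_J$. If $Q$ is the
orthogonal projection onto $H_J$, this means $\|Q\Psi_z\|_H\le CJ^{-m/d}$ for
all $z$. Since $I-Q$ has rank at most $J'$,
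$$J'\sigma_{2J'}^2\le\sum_{j>J'}\sigma_j^2\le\tr(QTQ)
  =\E\|Q\Psi_Z\|_H^2\le CJ^{-2m/d},$$
which proves (c).
\end{proofof}

\begin{proofof}{Lemma \ref{lem-sob}}
(a) Dilate $B$ by $1/r$ to a box with side lengths in $[1,2]$. This multiplies
the seminorm by $r^{\beta-D/2}$. On the dilated box, the Bramble--Hilbert lemma
for real orders \citep{DS80} gives $\pi\in\Pi$ such that the full Sobolev norm
of $g-\pi$ is at most $C$ times the seminorm of $g$. The Sobolev embedding then
gives the uniform bound. All norms on $\Pi$ are equivalent, and multiplication
by the dilated cut-off is bounded in the Sobolev norm. Extension of the product
by zero is also bounded, because the cut-off vanishes within distance $1/2$ of
the dilated set $\cZ\setminus B$. Scaling back proves the second bound; the
lower order terms only gain positive powers of $r$. The last statement is the
case $g=0$, $\pi'=1$.

(b) We may assume $r\le1/8$. Apply (a) to $\psi$ on the concentric ball of
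radius $2r$. This ball contains an open cube of side $r$ on which $\psi=0$.
Hence $|\pi|\le Cr^{\beta-D/2}\|\psi\|_W$ on that cube and, since $\pi\in\Pi$,
on the whole ball. The same bound follows for $|\psi|$, and integration gives
the claim.

(c) At almost every point, at most one of the functions $\partial^\gamma\psi_j$
is non-zero. At almost every pair of points, at most two of their increments are
non-zero. This proves the first statement. The second holds because every point,
and every pair of points, lies in at most $M$ of the balls.
\end{proofof}

\begin{proofof}{Lemma \ref{lem-cover}}
By (\ref{crude}), $0<\Omega_n<\infty$. Call $B(z,r)$ \emph{heavy} if
$\nu(B(z,r))>2\Omega_n\alpha_n(r)$. For finitely many disjoint heavy balls with
radii $r_i'$, we claim
\begin{equation}\label{heavy}
  \Sigma:=\sum_i\alpha_n(r_i')^2\le\tfrac12 .
\end{equation}
Indeed, $t_i=\alpha_n(r_i')/\max(1,\sqrt\Sigma)$ is admissible in (\ref{omega})
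and gives $\Omega_n\ge2\Omega_n\min(\Sigma,\sqrt\Sigma)$. In particular, a heavy
ball has radius larger than $n^{-1/(2\beta)}$, because $\alpha_n$ is decreasing
and $\alpha_n(n^{-1/(2\beta)})^2=1/\log(e+1)>\frac12$. Define
$$\rho(z)=\min\big\{\tfrac14,\;\inf\{r:B(z,r)\text{ is heavy}\}\big\}
  \;\in\;\big[n^{-1/(2\beta)},\tfrac14\big].$$
If $B(z,r)$ is heavy and $r'\ge r+\dist(z,z')$, then $B(z',r')$ is heavy.
Therefore $\rho$ is $1$-Lipschitz.

Choose a maximal family of points $z_j$ such that the balls $B(z_j,\rho_j/17)$
are disjoint, where $\rho_j=\rho(z_j)$. The family is finite. Put
$r_j=\rho_j/2$. Then the balls $B(z_j,r_j/9)$ are disjoint, and $B_j$ is not
heavy, which is the first part of (\ref{cover}).

By maximality, every $z$ satisfies $\dist(z,z_j)<(\rho(z)+\rho_j)/17$ for some
$j$. The Lipschitz property then gives $\dist(z,z_j)<r_j/4$. If $z\in B_j$, then
$\frac23\rho(z)\le\rho_j\le2\rho(z)$. Hence intersecting balls have comparable
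radii, and a comparison of volumes bounds the overlap. Take non-negative
cut-offs $\tilde\chi_j$ for $B_j$ which equal $1$ on $B(z_j,r_j/4)$. Then
$\chi_j=\tilde\chi_j/\sum_i\tilde\chi_i$ is again a cut-off for $B_j$.

It remains to bound the sum in (\ref{cover}). At most $C$ indices have
$\rho_j=\frac14$, and each of them contributes at most $C$. For the other
indices, $B(z_j,2\rho_j)$ is heavy. Go through them in order of increasing
$\rho_j$, and keep $j$ if $B(z_j,2\rho_j)$ is disjoint from the balls kept
before. Every such $j$, kept or not, can be assigned to a kept $i$ with
$\rho_i\le\rho_j$ and $\dist(z_i,z_j)<4\rho_j$. For fixed $i$ and an integer
$s\ge0$, a comparison of volumes shows that at most $C$ of the assigned indices
have $2^s\rho_i\le\rho_j<2^{s+1}\rho_i$. For these,
$$\alpha_n(r_j)^2\le C\alpha_n(2\rho_j)^2\le C4^{-s\beta}\alpha_n(2\rho_i)^2 .$$
Now sum over $s$ and apply (\ref{heavy}) to the kept balls.
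\end{proofof}

\begin{proofof}{Lemma \ref{lem-weights}}
For $K=0$, give weight one to $i=\lceil N/2\rceil$ and use the mean and variance
of the beta distribution. Let $K\ge1$. In this proof, $c$ and $C$ are absolute
constants, and we only use $N\ge64(K+1)$. Put
$$\kappa=2K+1,\quad M=\lfloor N/4\rfloor,\quad
  \varrho=\sqrt{M/(8\kappa)},\quad
  \eta=\frac1{\kappa\varrho}=\sqrt{\frac8{\kappa M}} .$$
Let $T_\kappa$ be the Chebyshev polynomial and $G(y)=T_\kappa(y)/(\kappa y)$.
Then $G$ has degree $2K$, its roots lie in $[-1,1]$, and its leading coefficient
is at most $2^{2K}$. We have $|T_\kappa(y)|=|\sin(\kappa\arcsin y)|$ for
$|y|\le1$, and $|T_\kappa(y)|\le(2|y|)^\kappa\le e^{\kappa y^2}$ for $|y|\ge1$.
Hence
$$|G(y)|\le e^{\kappa y^2}\min\Big(1,\frac1{\kappa|y|}\Big)\quad(y\in\R),
  \qquad |G(y)|\ge\frac2\pi\quad(|y|\le1/\kappa).$$
With $y=2u-1$, define the Jackson-type density
$$q(u)=I^{-1}(1-y^2)^M\,G(\varrho y)^4 ,$$
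where $I$ is the normalizing constant. Since $M\eta^2\le8/3$ and
$\eta^2\le\frac12$, integration over $|y|\le\eta$ shows $I\ge c\eta$. Since
$4\kappa\varrho^2=M/2$, we have $q(u)\le I^{-1}\min(1,(\eta/|y|)^4)$. Therefore
$\int y^2q\,du\le C\eta^2\le C/(N(K+1))$.

To find the weights, let $\xi_1,\dots,\xi_{N-1}$ be independent signs which
equal $1$ with probability $u$, so that their mean is $y$. From
$\xi_{2M+1},\dots,\xi_{3M}$, form $8K$ disjoint blocks of size
$\lfloor M/(8K)\rfloor\ge M/(16K)\ge\varrho^2$, with means $\bar\xi_l$. Write
$G(y)^4=a\prod_{l=1}^{8K}(y-y_l)$, where $0<a\le2^{8K}$, and set
$$V=I^{-1}\prod_{i=1}^M(1-\xi_{2i-1}\xi_{2i})\cdot
    a\prod_{l=1}^{8K}(\varrho\bar\xi_l-y_l).$$
By independence, $\E_uV=q(u)$. Define
$$w_i=N^{-1}\,\E\big[V\,\big|\,\text{exactly }i-1\text{ signs equal }1\big].$$
This does not depend on $u$, and we obtain $q=\sum_iw_ib_{i,N}$ and
$\bar q(u)\le\E_u|V|$.

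The factors $1-\xi_{2i-1}\xi_{2i}$ are non-negative, and
$\E_u|\varrho\bar\xi_l-y_l|\le2+\varrho|y|$. Using
$4+2t\le5e^{t^2/5}$ and $8K\varrho^2\le M/2$, we get
$$\bar q(u)\le I^{-1}e^{-My^2}\big(4+2\varrho|y|\big)^{8K}
  \le C\sqrt{\kappa M}\;5^{8K}e^{-My^2/2}.$$
Thus $\int\bar q\,du\le C\sqrt\kappa\,5^{8K}$ and
$\int y^2\bar q\,du\le C\sqrt\kappa\,5^{8K}/M$. As $K\ge1$, the lemma follows
for a sufficiently large $C_0$.
\end{proofof}

\begin{proofof}{Proposition \ref{prop-local}}
Clip all responses to $[-R',R']$. Since $|g|\le R'$, this preserves (\ref{med}),
and now $|\eps|\le2R'$. In each of the $p$ samples, the $u$-quantile of $\eps$
is therefore bounded in absolute value by $C|u-\frac12|$ for all $u\in(0,1)$.
This follows from (\ref{med}) if $|u-\frac12|<a_\eps c_\eps$, and from
boundedness otherwise.

\textit{Construction.} Let $s_0=\lceil\frac12\log_2N\rceil$. For
$1\le s\le s_0$, put $N_s=\lfloor2^{-s}N\rfloor$ and
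$K_s=\lfloor2^{-s}K\rfloor$. Since $2^s\le2\sqrt N$, the assumption on $N$ gives
\begin{equation}\label{stages}
  N_s\ge2^{-s-1}N\ge C_0(K_s+1),\qquad K_s+1\ge2^{-s}(K+1),\qquad
  \sum_sK_s\le K .
\end{equation}
Let $w^{(s)},q_s,\bar q_s$ be given by Lemma \ref{lem-weights} for $(N_s,K_s)$.
From the $l$-th sample, take disjoint groups of sizes $N_s$, indexed by $(s,l)$.

For an array of ranks $\mathbf i=(i_{s,l})$ with $1\le i_{s,l}\le N_s$, run the
following iteration. Start with $t=0$. For $s=s_0,s_0-1,\dots,1$, replace $t$ by
the vector whose $l$-th entry is the $i_{s,l}$-th smallest of the numbers
\begin{equation}\label{resid}
  Y-\pi^t(Z)+t_l
\end{equation}
in group $(s,l)$. Call the result $t(\mathbf i)$, and define
$$\hat t=\sum_{\mathbf i}w(\mathbf i)\,t(\mathbf i),\qquad
  w(\mathbf i)=\prod_{s,l}w^{(s)}_{i_{s,l}} .$$
Note that $\sum_{\mathbf i}w(\mathbf i)=1$ and
$\sum_{\mathbf i}|w(\mathbf i)|\le C_0^{pK}$.

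\textit{Contraction.} For fixed $t$, let $Q_{t,l}$ be the quantile function of
(\ref{resid}) in the $l$-th sample. We have
$$Y-\pi^t(Z)+t_l-t_l^\ast=\eps+(g-\pi^{t^\ast})(Z)
  -\sum_{l'}(t_{l'}-t^\ast_{l'})\big(\pi_{l'}(Z)-\delta_{ll'}\big).$$
By (\ref{lagr}), the right-hand side differs from $\eps$ by at most
$\Delta+\frac14|t-t^\ast|$. Hence
\begin{equation}\label{contr}
  |Q_{t,l}(u)-t_l^\ast|\le\tfrac14|t-t^\ast|+\Delta+C|u-\tfrac12| .
\end{equation}
For $\mathbf u=(u_{s,l})$, let $\Theta(\mathbf u)$ be the result of the
deterministic iteration $t\mapsto(Q_{t,l}(u_{s,l}))_l$, $s=s_0,\dots,1$, started
at $0$. Condition (\ref{lagr}) implies $|t^\ast|\le\frac43(R'+\Delta)$, and
$4^{-s_0}\le1/N$. Iterating (\ref{contr}) therefore gives
\begin{equation}\label{theta}
  |\Theta(\mathbf u)-t^\ast|\le
  C\Big(\Delta+\frac1N+\sum_{s,l}4^{-s}|u_{s,l}-\tfrac12|\Big).
\end{equation}

\textit{Moments.} Each stage uses fresh observations. Given the current vector
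$t$, the new entries are thus independent, and the $l$-th entry is distributed
as $Q_{t,l}(U)$, where $U$ has density $b_{i_{s,l},N_s}$. Consequently,
$t(\mathbf i)$ has the law of $\Theta$ under the density
$\prod_{s,l}b_{i_{s,l},N_s}(u_{s,l})$. Summation over $\mathbf i$ yields
$$\E\hat t=\int\Theta(\mathbf u)\prod_{s,l}q_s(u_{s,l})\,d\mathbf u .$$
This is an integral against a probability density. By (\ref{theta}),
Lemma \ref{lem-weights}, and (\ref{stages}),
$$|\E\hat t-t^\ast|\le
  C\Big(\Delta+\frac1N+\sum_s\frac{4^{-s}\,2^s}{\sqrt{N(K+1)}}\Big).$$
Since $K+1\le N$, the first bound follows. Next, the Cauchy--Schwarz inequality
gives
$$\E|\hat t-t^\ast|^2\le C_0^{pK}
  \int|\Theta(\mathbf u)-t^\ast|^2\prod_{s,l}\bar q_s(u_{s,l})\,d\mathbf u .$$
By (\ref{theta}), $|\Theta(\mathbf u)-t^\ast|^2$ is at most
$C(\Delta^2+N^{-2}+\sum_{s,l}4^{-s}(u_{s,l}-\frac12)^2)$. By
Lemma \ref{lem-weights}, the integral is then at most
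$C\,C_0^{pK}(\Delta^2+N^{-2}+\sum_s4^{-s}/N_s)$. This proves the second bound.
\end{proofof}

\begin{proofof}{Lemma \ref{lem-prior}}
Let $s_i=1+\frac12K^2(1-\cos(i\pi/K))\in[1,1+K^2]$ for $0\le i\le K$, and let
$s_\ast=1/25$. Let $l_i$ be the values at $s_\ast$ of the Lagrange basis
polynomials for these nodes. Then $Q(s_\ast)=\sum_il_iQ(s_i)$ for all
polynomials $Q$ of degree at most $K$, and $l_i$ has sign $(-1)^i$. Choosing
$Q(s)=T_K(1-2(s-1)/K^2)$ gives
$$\sum_i|l_i|\le T_K(1+2/K^2)\le T_K\big(\cosh(2/K)\big)=\cosh2<4 .$$
Define the signed measure
$$\mu=25\,\delta_{s_\ast}-\sum_i\frac{l_i}{s_i}\,\delta_{s_i}+a\,\delta_0,$$
where $a$ is chosen to make the total mass zero. Then $\int s^j\,d\mu=0$ for
$0\le j\le K+1$. Also $\int\sqrt s\,d\mu\ge5-4=1$ and $\int s\,d|\mu|\le5$. The
positive and negative parts of $\mu$ have the same mass, which lies in
$[25,29]$. Normalize them, and let $\mu_1^K$ and $\mu_0^K$ be the respective
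laws of $\pm\sqrt s$ with an independent fair sign.
\end{proofof}

\begin{proofof}{Theorem \ref{thm-main}(a)}
We have $|f_0(x)|\le C\|\ell\|$ on $\cP$. By (\ref{crude}), the estimator $0$
suffices if $\ell=0$ or if $n$ is at most a constant. So let $\ell\ne0$ and let
$n$ be large. Put $g=Af_0$. Then $\|g\|_W\le C$, and $|g|\le R'$ for a known
constant $R'$. Take $B_j,\chi_j$ from Lemma \ref{lem-cover}, and write
$\alpha_j=\alpha_n(r_j)$.

\textit{The estimator.} Fix $p$ points in $(0,1)^D$ which are unisolvent for
$\Pi$. By continuity, their Lagrange basis satisfies (\ref{lagr}) on small
disjoint cubes around these points. Each ball $B(z_j,r_j/9)$ contains an open
cube of side $r_j/9$. Transfer the configuration to this cube by dilation and
translation. We obtain sets $S_{j,l}\subset B_j$, which are pairwise disjoint
over all $(j,l)$, and bases $(\pi_{j,l})_l$ of $\Pi$. They satisfy (\ref{lagr}),
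$\sup_{B_j}|\pi_{j,l}|\le C$, and $P_{\cZ}(S_{j,l})\ge2c_1r_j^D$ for a known
$c_1>0$. Write $\pi_j^t=\sum_lt_l\pi_{j,l}$.

Let $N_j=\lfloor c_1nr_j^D\rfloor$, and let $K_j$ be the largest integer with
$C_0^{2pK_j}\le e+nr_j^{2\beta}$. Since $nr_j^{2\beta}\ge4^{-\beta}$, we have
\begin{equation}\label{NK}
  N_j\ge cnr_j^D\ge cn^{1-D/(2\beta)},\qquad K_j+1\ge cL_n(r_j),\qquad
  C_0^{2pK_j}\le Cnr_j^{2\beta}.
\end{equation}
As $K_j\le C\log n$ and $\beta>D/2$, the condition
$N_j\ge2C_0(K_j+2\sqrt{N_j})$ holds for large $n$.

Let $E$ be the event that every $S_{j,l}$ contains at least $N_j$ design points.
Outside $E$, put $\hat\theta_n=0$. On $E$, compute $\hat t_j$ as in
Proposition \ref{prop-local}, with $K=K_j$, from the first $N_j$ observations in
each of $S_{j,1},\dots,S_{j,p}$. Then put
$$\hat\theta_n=\ell\Big(\sum_j\chi_j\,\pi_j^{\hat t_j}\Big).$$

\textit{The risk.} There are at most $Cn$ sets $S_{j,l}$. Chernoff's bound gives
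$P^n(E^c)\le Cn\exp(-cn^{1-D/(2\beta)})$. By (\ref{crude}), the event $E^c$
contributes at most $C\Omega_n^2$ to the risk.

Now condition on which observations fall into which of the sets $S_{j,l}$, and
suppose that $E$ occurs. The observations are then independent, and those in
$S_{j,l}$ have the law $P(\cdot\,|\,Z\in S_{j,l})$. Thus
$$\hat\theta_n-f_0(x)=\sum_jX_j,\qquad
  X_j=\ell\big(\chi_j(\pi_j^{\hat t_j}-g)\big),$$
is a sum of independent terms. Let $t_j^\ast$ be the coefficient vector of the
polynomial from Lemma \ref{lem-sob}(a) on $B_j$. That lemma and (\ref{cover})
give, for every $t\in\R^p$,
$$\big|\ell\big(\chi_j(\pi_j^t-g)\big)\big|\le
  C\,\Omega_n\alpha_j\big(|g|_{B_j}+r_j^{D/2-\beta}|t-t_j^\ast|\big).$$
Proposition \ref{prop-local} applies with $\Delta\le Cr_j^{\beta-D/2}|g|_{B_j}$.
As $X_j$ is affine in $\hat t_j$, we may insert $t=\E\hat t_j$ to bound the mean
and $t=\hat t_j$ to bound the second moment. With (\ref{NK}) and
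$\alpha_j^2nr_j^{2\beta}\le1$, this yields
\begin{align*}
  |\E X_j|&\le C\,\Omega_n\alpha_j\big(|g|_{B_j}+\alpha_j\big)
     \le C\,\Omega_n\big(|g|_{B_j}^2+\alpha_j^2\big),\\
  \E X_j^2&\le C\,\Omega_n^2\alpha_j^2\,nr_j^{2\beta}
     \Big(|g|_{B_j}^2+\frac1{nr_j^{2\beta}}\Big)
     \le C\,\Omega_n^2\big(|g|_{B_j}^2+\alpha_j^2\big).
\end{align*}
By Lemma \ref{lem-sob}(c) and (\ref{cover}),
$\sum_j(|g|_{B_j}^2+\alpha_j^2)\le C$. Hence the conditional risk is at most
$(\sum_j|\E X_j|)^2+\sum_j\E X_j^2\le C\Omega_n^2$.
\end{proofof}

\begin{proofof}{Theorem \ref{thm-main}(b)}
We may assume $\ell\ne0$. By the definition of $\Omega_n$, there are disjoint
balls $B_j$ with radii $r_j$, admissible numbers $t_j$, and functions $\psi_j$
vanishing outside $B_j$ such that
$$\|\psi_j\|_W\le t_j,\qquad \gamma_j:=\ell(\psi_j)\ge0,\qquad
  \gamma:=\sum_j\gamma_j\ge\Omega_n/2 .$$
Write $L_j=L_n(r_j)$, $K_j=\lceil L_j\rceil\le2L_j$, and
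$\zeta_j=t_j^2/\alpha_n(r_j)^2\le1$. The Sobolev embedding gives
\begin{equation}\label{small}
  K_j\|\psi_j\|_\infty\le CL_j\min\big(1,\alpha_n(r_j)\big)\le C .
\end{equation}
Below, $\delta>0$ is a sufficiently small constant.

\textit{A family of distributions.} Fix $a'>a_\eps$ and $c'>c_\eps$ with
$a'c'<\frac12$. For $|t|$ small, let $\phi_t$ be the probability density which
takes the values
$$\tfrac12-a'c'-c_\eps t,\qquad c',\qquad c_\eps,\qquad
  \tfrac12-a'c_\eps+c_\eps t$$
on $(-a'-1,-a')$, $(-a',0)$, $(0,a')$, and $(a',a'+1)$, respectively. Its median
is
$$\varphi(t)=\begin{cases}t,&t\ge0,\\ (c_\eps/c')\,t,&t<0,\end{cases}$$
and $\phi_t\ge c_\eps$ almost everywhere within distance $a_\eps$ of the median.
The even part of $\varphi$ is $c_2|t|$, where $c_2=(1-c_\eps/c')/2>0$.

For $\omega=(\omega_j)$ with $|\omega_j|\le2K_j$, define $P_\omega$ as follows.
The design is uniform. Outside the balls, $Y$ has density $\phi_0$. For
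$Z=z\in B_j$, the density $\phi_{\delta\omega_j|\psi_j(z)|}$ is that of $Y$ if
$\psi_j(z)\ge0$, and that of $-Y$ otherwise. By (\ref{small}), this is well
defined. Since $\varphi$ is positively homogeneous, the conditional median is
$$g_\omega=\delta\sum_j\varphi(\omega_j)\psi_j ,$$
and (\ref{med}) holds with $f_0=A^{-1}g_\omega$. The target value is
$\theta(\omega)=\delta\sum_j\varphi(\omega_j)\gamma_j$. By
Lemma \ref{lem-sob}(c),
\begin{equation}\label{norm}
  \|A^{-1}g_\omega\|_H^2\le C\delta^2\sum_j\omega_j^2t_j^2 .
\end{equation}

Although $g_\omega$ is not linear in $\omega$, the density is affine:
$dP_\omega/dP_0=1+\sum_j\omega_j\xi_j$. Here $\xi_j(z,y)$ vanishes for
$z\notin B_j$, has conditional mean zero given $Z$ under $P_0$, and satisfies
$|\xi_j|\le C\delta|\psi_j(z)|$. Lemma \ref{lem-sob}(b) gives
\begin{equation}\label{xi}
  n\,\E_0\xi_j^2\le C\delta^2nr_j^{2\beta}t_j^2=C\delta^2\zeta_j/L_j .
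\end{equation}
Put $\eta=(c_2/116)^2/20$. We distinguish two cases.

\textit{Case 1: $\gamma_j\ge\eta\gamma$ for some $j$.} Compare $\omega=0$ with
the $j$-th unit vector. By (\ref{norm}), both distributions are in $\cP$. By
(\ref{xi}), the $\chi^2$-divergence between their $n$-fold products is at most
$e^{C\delta^2}-1$. So the total variation distance is at most $\frac12$. The
targets differ by at least $\delta\eta\gamma$. Hence, under one of the two
distributions, the error is at least $\delta\eta\gamma/2$ with probability at
least $\frac14$.

\textit{Case 2: $\gamma_j<\eta\gamma$ for all $j$.} For $\iota\in\{0,1\}$, let
the $\omega_j$ be independent with the laws $\mu_\iota^{K_j}$ from
Lemma \ref{lem-prior}. Let $\mathbb M_\iota$ be the corresponding mixture of the
$P_\omega^n$. Since the balls are disjoint,
$$\frac{d\mathbb M_\iota}{dP_0^n}=\prod_j\Lambda_{\iota,j},\qquad
  \Lambda_{\iota,j}=\int\prod_{i=1}^n\big(1+u\,\xi_j(Z_i,Y_i)\big)\,
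  \mu_\iota^{K_j}(du).$$
Under $P_0^n$ and given the design, these factors are non-negative, have mean
one, and are independent for different $j$. Exchanging one factor at a time
shows
$$\mathrm{TV}(\mathbb M_0,\mathbb M_1)\le
  \sum_j\E_0|\Lambda_{1,j}-\Lambda_{0,j}| .$$
Expand the product over $i$. Terms which belong to different subsets of
$\{1,\dots,n\}$ are orthogonal, and those of order at most $2K_j+1$ cancel in
the difference. With $\binom ns\le(en/s)^s$, (\ref{xi}), and
$4K_j^2\le4sL_j$ for $s\ge2K_j$, we obtain
\begin{align*}
  \E_0(\Lambda_{1,j}-\Lambda_{0,j})^2
  &\le4\sum_{s\ge2K_j+2}(2K_j)^{2s}\binom ns(\E_0\xi_j^2)^s\\
  &\le4\sum_{s\ge2K_j+2}(C_1\delta^2\zeta_j)^s
\end{align*}
for a constant $C_1$. If $C_1\delta^2\le e^{-2}$, it follows that
$$\E_0|\Lambda_{1,j}-\Lambda_{0,j}|\le3(C_1\delta^2\zeta_j)^{K_j+1}
  \le3C_1\delta^2\zeta_je^{-2L_j}\le3C_1\delta^2t_j^2 .$$
The last step uses $nr_j^{2\beta}L_j\le e^{2L_j}$. As $\sum_jt_j^2\le1$, we have
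$\mathrm{TV}(\mathbb M_0,\mathbb M_1)\le\frac1{10}$ for small $\delta$.

Let $\bar\theta_\iota$ be the prior mean of $\theta(\omega)$, and put
$\Delta=\delta c_2\gamma/116$. Lemma \ref{lem-prior} gives
$\bar\theta_1-\bar\theta_0\ge4\Delta$. Both prior variances are at most
$\delta^2\sum_j\gamma_j^2\le\delta^2\eta\gamma^2=\Delta^2/20$. By Chebyshev's
inequality, and by Markov's inequality applied to (\ref{norm}), each prior gives
probability at least $\frac9{10}$ to the event that
$|\theta(\omega)-\bar\theta_\iota|\le\Delta$ and $P_\omega\in\cP$.

Suppose that $P^n(|\hat\theta-f_0(x)|\ge\Delta)<\frac14$ for all $P\in\cP$. Then
$\mathbb M_\iota(|\hat\theta-\bar\theta_\iota|<2\Delta)\ge0.65$ for
$\iota=0,1$. These two events are disjoint, so that
$\mathrm{TV}(\mathbb M_0,\mathbb M_1)\ge0.3$, a contradiction. Since
$\gamma\ge\Omega_n/2$, the claim follows in both cases.
\end{proofof}

\begin{proofof}{Corollary \ref{cor}}
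We use that, for $h\asymp h_n$,
\begin{equation}\label{hn}
  L_n(h)\asymp\log n,\qquad \alpha_n(h)\asymp h^{D/2}.
\end{equation}

(a) Take an admissible family in (\ref{omega}) and functions $\psi_j$ which
vanish outside the respective balls and satisfy $\|\psi_j\|_W\le t_j$. For
$\psi=\sum_j\psi_j$, Lemma \ref{lem-sob} gives $\|\psi\|_W^2\le2$ and
$\|\psi\|_2^2\le C\sum_jr_j^{2\beta}t_j^2$. The balls with $r_j\le h_n$
contribute at most $h_n^{2\beta}$ to this sum. There are at most $Ch_n^{-D}$
other balls, and each contributes at most
$1/(nL_n(h_n))\le Ch_n^{2\beta+D}$. Hence $\|\psi\|_2\le Ch_n^\beta$ and
$\sum_j\ell(\psi_j)\le C\,\Gamma h_n^{\beta\vartheta}$.

(b) By (\ref{crude}), it suffices to treat large $n$. Smooth functions are dense
in $W$, so $\ell(g)=1$ for some smooth $g$. Take a regular grid of at most
$Ch_n^{-D}$ balls $B_j$ of radius $h_n$ with cut-offs $\chi_j$ summing to one.
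It splits into at most $C$ classes of disjoint balls. Up to a factor depending
on $g$, each $\chi_jg$ is a cut-off, so that
$\|\chi_jg\|_W\le C_gh_n^{D/2-\beta}$. Since $\sum_j\ell(\chi_jg)=1$, one class
satisfies $\sum\nu(B_j)\ge c_\ell h_n^{\beta-D/2}$. By (\ref{hn}),
$t_j=ch_n^{D/2}$ is admissible, and the claim follows.

(c) If $k(x,\cdot)=A_0^\ast\phi$ for a fixed design $P_{\cZ}$ with bounded
density, then $\ell(g)=\int g\phi\,dP_{\cZ}$ satisfies Assumption \ref{ass-op}
and the hypothesis of (a) with $\vartheta=1$. If $k(x,x)>0$, then $\ell\ne0$.
Now apply (a), (b), and Theorem \ref{thm-main}.
\end{proofof}

\begin{proofof}{Proposition \ref{prop-ex}}
For $A_1$ we have $\ell(g)=\int_0^1g$, and Corollary \ref{cor}(c) applies. For
$A_2$ and $A_3$, the Cauchy--Schwarz inequality gives, for every real $J\ge1$,
$$|\ell(g)|\le\sum_j(1+4\pi^2j^2)|\hat g(j)|
  \le C\big(J^{5/2}\|g\|_2+J^{5/2-\beta}\|g\|_W\big).$$
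With $J^\beta=\|g\|_W/\|g\|_2$, this becomes
\begin{equation}\label{interp}
  |\ell(g)|\le C\|g\|_2^\vartheta\|g\|_W^{1-\vartheta},\qquad
  \beta\vartheta=\beta-\tfrac52=\tau-\tfrac12 .
\end{equation}

For $A_2$ we have $\ell(g)=g(x)-g''(x)$. Thus $\nu(B)=0$ unless $x$ lies in the
closure of $B$, which happens for at most two members of a disjoint family. By
(\ref{interp}) and Lemma \ref{lem-sob}(b), $\nu(B(z,r))\le Cr^{\tau-1/2}$.
Rescaling a smooth bump $\psi$ with $\psi(0)=0$ and $\psi''(0)=-1$ shows
$\nu(B(x,r))\ge cr^{\tau-1/2}$ for $r\le\frac18$. We have
$\alpha_n(r)\le n^{-1/2}r^{-\beta}$, and $\alpha_n(n^{-1/(2\beta)})$ is a
constant. Therefore $\Omega_n\asymp n^{-(\tau-1/2)/(2\beta)}$.

For $A_3$, Corollary \ref{cor}(a) and (\ref{interp}) give
$\Omega_n\le Ch_n^{\tau-1/2}$. For the converse, let $J=\lceil1/h_n\rceil$ and
$h=1/(2J)$. Let $\psi$ be smooth and even, supported in $(-1,1)$, with
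$\int\psi=1$ and Fourier transform $\hat\psi$. Let $\psi_y$ be the periodization
of $z\mapsto\psi((z-y)/h)$. Then
$$F(y):=\ell(\psi_y)=\sum_j\varsigma_j\,a_j\,e^{2\pi\mathrm ij(x-y)},\qquad
  a_j=h(1+4\pi^2j^2)\hat\psi(hj).$$
Since $\hat\psi(0)=1$, Parseval's identity gives $\|F\|_2^2\ge ch^{-3}$. Since
$\hat\psi$ is a Schwartz function, $|a_{j+1}-a_j|\le C(1+h|j|)^{-2}$. Summation
by parts and (\ref{rs}) then give $\|F\|_\infty\le Ch^{-3/2}$. Hence
$$\int_0^1|F|\;\ge\;\|F\|_2^2/\|F\|_\infty\;\ge\;ch^{-3/2}.$$
By averaging, there is a $y$ with $\sum_{i=1}^J|F(y+i/J)|\ge ch^{-5/2}$. The
balls $B_i=B(y+i/J,h)$ are disjoint, and $\|\psi_y\|_W\le Ch^{1/2-\beta}$. So
$\sum_i\nu(B_i)\ge ch^{\beta-3}$. By (\ref{hn}), $t_i=ch^{1/2}$ is admissible,
which gives $\Omega_n\ge ch^{\beta-5/2}\asymp h_n^{\tau-1/2}$.

The rates now follow from Theorem \ref{thm-main} with $\beta=\tau+2$ and $D=1$.
\end{proofof}

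\end{document}
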